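\documentclass[11pt]{article}

\usepackage{enumitem,mathtools,amsmath,amsfonts,amssymb}
\newenvironment{proof}{\par\noindent{\it Proof:\/}\ }{\hfill{\it Q.E.D.}\par\medskip}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mtx}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\LARGE \bf A Degree Law for the Cooperative Learning Time of Nonholonomic UGVs on Algebraic Velocity Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The speed of cooperative deterministic learning (CDL) is studied for the group of unicycle-type unmanned ground vehicles (UGVs) of Dong, Stegagno, Yuan and Zeng.
The reference velocities are assumed to be periodic and analytic and to trace algebraic curves of total degree $D$, as the elliptical tasks of that work do.
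For $m$ Gaussian neurons of fixed width, with any centers in a fixed bounded region, the excitation level is at most $m^{-(2+o(1))m/D}$.
The main result is that the refinements of almost every lattice attain this bound, including the constant $2$.
If no velocity curve is straight, every lattice attains the order of the exponent, and a square grid does so within a factor of $21$.
On these lattices, the worst-case time to halve the weight error equals the reciprocal of the level, up to a factor polynomial in $m$.
This is proved for the nonlinear closed loop started on the references, with fixed gains, exact velocities, no leakage, and dynamics represented exactly by weights below a fixed bound.
Hence, on almost every lattice and to leading order in the exponent, $n$ vehicles on distinct curves of equal degree need the $n$-th root of the time needed by one.
\end{abstract}

\section{Introduction}

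Deterministic learning identifies unknown dynamics with a radial basis function (RBF) network while the plant repeats a task \cite{WH}.
In its cooperative form \cite{CWHS}, several agents exchange weights and pool their excitation.
Dong, Stegagno, Yuan and Zeng \cite{Dong} applied this method to unicycles, whose unknown friction and Coriolis terms depend on the velocity $(v,\omega)$.
Their Theorem~2 asserts that the weights near the union of the experienced trajectories converge to a neighborhood of their ideal values.
It rests on exponential stability under persistency of excitation (PE), and it gives no rate.
Two questions remain: how fast can this convergence be, and how much does another vehicle help?

For the first question, the PE level and its effect on learning speed were studied in \cite{YW,ZW}.
Lower bounds in this line of work go back to \cite{KNW}, where the input has to visit a small ball about each center concerned.
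Recent work \cite{YZF} replaces PE by excitation over a finite interval, but the guaranteed rate again contains the smallest eigenvalue of a Gram matrix.
In the setting of \cite{Dong}, accuracy is obtained by adding neurons.
When the width is fixed, a trajectory passes within one lattice spacing of only $O(\sqrt m)$ of the $m$ neurons that it activates, so the visiting condition fails.

For the second question, we use a feature of the tasks in \cite{Dong}.
A unicycle on the ellipse $(a\cos t,b\sin t)$ has its velocity on the cubic $v^2\omega=ab$.
We show that the total degree of such curves governs the learning time.
Altschuler and Parrilo \cite{AP} showed that smooth kernels have low approximate rank on algebraic varieties, and our upper bound on the level uses their dimension count.
The difficulty is the matching lower bound.
Flat-limit results such as \cite{DB} keep the number of nodes fixed.
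The closest sharp result that we know is due to Coman and Poletsky \cite{CP}, with an extension in \cite{KL}.
They found the leading constant for exponential sums with a triangular set of lattice frequencies on one line of Diophantine slope, which corresponds to $D=1$.
Related Bernstein inequalities on graphs of entire maps are given in \cite{Br}.
Here the leading constant is found for every plane algebraic curve, reducible or not, for almost every lattice.

The contributions are as follows.
They concern a fixed group of vehicles with periodic, analytic, algebraic velocity references of total degree $D$.
They are stated here for a fixed width and a fixed bounded region of centers, as $m\to\infty$.
\begin{enumerate}[label=\roman*)]
\item No placement of the centers gives an excitation level above $m^{-(2+o(1))m/D}$ (Theorem~\ref{T1}).
\item Almost every lattice attains this level, both for the whole network and for the local neurons (Theorem~\ref{T2}). Widths that shrink as a power $s<1$ of the spacing are also covered, with $2$ replaced by $2(1-s)$.
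\item If no velocity curve is straight, every lattice has level $m^{-\Theta(m/D)}$, with explicit constants (Theorem~\ref{T3}).
\item On these lattices, the idealized nonlinear loop of \cite{Dong} has a worst-case learning time equal to the reciprocal of the level, up to a polynomial factor. Leakage above a constant multiple of the level prevents learning in the worst case (Theorem~\ref{T4}).
\end{enumerate}
The proof of ii) borrows interpolation determinants, integer-valued polynomials and multiplication by monomials from transcendental number theory \cite{Wa}.
The proof of iii) uses the imaginary periods of lattice Gaussians, an idea familiar from sampling theory \cite{GRS}.

Section 2 collects the tools and states the problem.
Section 3 proves the four theorems.
Section 4 applies them to examples, including the tasks of \cite{Dong}, and Section 5 concludes.

\textbf{Notations.}
$\|\cdot\|$ is the Euclidean or Frobenius norm, $\ii=\sqrt{-1}$, and $\xi\cdot u=\xi_1u_1+\xi_2u_2$ without conjugation.
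For a set, $|\cdot|$ is its area or cardinality.
The positive constants $c,C$ and those in $O(\cdot)$ may change between occurrences.
They may depend on all fixed data, but not on the refinement index $N$, the time, or the leakage $\gamma$.

\section{Preliminaries and problem statement}

\subsection{Tools from complex analysis}

Let $g(y)=\sum_{k=0}^{L-1}p_ke^{(k-(L-1)/2)y}$, and let $y_1,\dots,y_L$ be distinct modulo $2\pi\ii$.
Lagrange interpolation in $e^y$ gives
\begin{equation}\label{lag}
\sum_k|p_k|\le\sum_{\nu}|g(y_\nu)|\prod_{\nu'\ne\nu}\frac{\cosh(\operatorname{Re}y_{\nu'}/2)}{|\sinh((y_\nu-y_{\nu'})/2)|}.
\end{equation}
The Mahler measure $\mathsf M$ is multiplicative.
For a polynomial $P$ with partial degrees $d_1,d_2$, the norm of the coefficient vector satisfies $\mathsf M(P)\le\|P\|\le2^{d_1+d_2}\mathsf M(P)$ \cite{Ma}.
Thus bivariate polynomials of degree $O(N)$ satisfy
\begin{equation}\label{mahler}
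\|P_1P_2\|\ge e^{-O(N)}\|P_1\|\,\|P_2\|.
\end{equation}
Cartan's lemma \cite[Ch.~I]{Le} says that a monic polynomial of degree $p$ has modulus at least $(\epsilon/4e)^p$ outside discs whose diameters sum to at most $\epsilon$.
We need two standard consequences.

\begin{lemma}\label{cartan}
Let $E\ge1$ and $0<\epsilon\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item Let $g$ be holomorphic with $|g|\le e^E$ on $|\zeta|\le R$, where $R\ge8$, and let $|g(0)|\ge e^{-E}$. Then
\[
\log|g|\ge-CE\bigl(1+\log(1/\epsilon)/\log R\bigr)
\]
on $|\zeta|\le1$ outside discs whose diameters sum to at most $\epsilon$. Here $C$ is absolute.
\item For each $R\ge1$ there are $R'$ and $C$ with the following property. Let $g$ be entire on $\mathbb C^4$, with $|g|\le e^E$ on the ball of radius $R'$ and $|g|\ge e^{-E}$ somewhere in the ball of radius $R$. Then $\log|g|\ge-CE\log(1/\epsilon)$ on the real ball of radius $R$, outside a set of measure $\epsilon$.
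\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Jensen's formula, $g$ has at most $2E/\log(R/4)\le6E/\log R$ zeros $\zeta_j$ in $|\zeta|<4$.
Divide $g$ by their Blaschke product for this disc.
The quotient has no zeros there, is bounded by $e^E$, and has modulus at least $e^{-E}$ at $0$.
Harnack's inequality bounds its modulus below by $e^{-CE}$ on $|\zeta|\le1$.
There each Blaschke factor has modulus at least $|\zeta-\zeta_j|/5$, and Cartan's lemma applies.

(b) Applying (a) to one coordinate at a time gives a point of $[-1,1]^4$ where $|g|\ge e^{-CE}$.
Apply (a) on each real line through that point, and integrate in polar coordinates.
\end{proof}

\subsection{Gaussian RBF networks}

A network with $m$ centers $\mu\in\R^2$ and width $\sigma$ has the regressor $S(u)=(e^{-\|u-\mu\|^2/\sigma^2})_\mu$.
Fix an invertible $B\in\R^{2\times2}$, a compact set $\Omega$ of positive area whose boundary has area zero, and numbers $\sigma_0>0$ and $0\le s<1$.
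The \emph{lattice network} with index $N$ has
\[
\text{centers }\ \Omega\cap N^{-1}B\Z^2,\qquad\text{width }\ \sigma=\sigma_0N^{-s}.
\]
Thus $m=(1+o(1))|B^{-1}\Omega|N^2$, and $s=0$ means a fixed width. Put
\[
A=2B/\sigma_0^2,\qquad\alpha=N^{2s},\qquad\rho=N^2/\alpha=m^{1-s+o(1)}.
\]
Expanding the square gives $w^TS(u)=e^{-\|u\|^2/\sigma^2}f_{\mathbf c}(u)$, where
\begin{equation}\label{expsum}
f_{\mathbf c}(u)=\sum_{z}c_z\,e^{\alpha(Az/N)\cdot u},\qquad c_z=w_ze^{-\|Bz/N\|^2/\sigma^2},
\end{equation}
and $z$ runs over $\Z^2\cap NB^{-1}\Omega$.
We also write $f_{\mathbf c}$ for such sums over other finite subsets of $\Z^2$.

\subsection{Vehicle model and problem statement}

Vehicle $i=1,\dots,n$ has velocity $u_i=(v_i,\omega_i)$ and dynamics $\bar M\dot u_i+H(u_i)=\bar\tau_i$.
The matrix $\bar M$ is constant, symmetric and positive definite, and $H$ is unknown.
Let $u_{ri}=(v_{ri},\omega_{ri})$ be the reference velocity, and let $(\tilde x_i,\tilde y_i,\tilde\theta_i)$ be the pose error in the body frame.
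With exact velocity estimates, the controller and update law of \cite{Dong} give
\begin{equation}\label{loop}
\begin{aligned}
\dot{\tilde x}_i&=-K_x\tilde x_i+\omega_i\tilde y_i+\tilde v_i,\qquad
\dot{\tilde y}_i=-\omega_i\tilde x_i+v_{ri}\sin\tilde\theta_i,\\
\dot{\tilde\theta}_i&=-v_{ri}K_y\tilde y_i-K_\theta\sin\tilde\theta_i+\tilde\omega_i,\\
\bar M\dot{\tilde u}_i&=H(u_i)-\hat W_i^TS(u_i)-K_u\tilde u_i-\mtx{\tilde x_i\\ \sin\tilde\theta_i/K_y},\\
\dot{\hat W}_i&=\Gamma S(u_i)\tilde u_i^T-\gamma\hat W_i-\beta\sum_ja_{ij}(\hat W_i-\hat W_j),
\end{aligned}
\end{equation}
where
\begin{equation}\label{ut}
\tilde u_i=\mtx{\tilde v_i\\ \tilde\omega_i}=\mtx{v_{ri}\cos\tilde\theta_i+K_x\tilde x_i\\ \omega_{ri}+v_{ri}K_y\tilde y_i+K_\theta\sin\tilde\theta_i}-u_i .
\end{equation}
This is the system to which the Lyapunov analysis of \cite{Dong} is applied.
The gains $K_x,K_y,K_\theta,K_u,\Gamma,\beta$ are fixed and positive, and $\gamma\ge0$ is the leakage.
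All states of (\ref{loop}) start at zero.

\begin{assumption}\label{AG}
The weights $a_{ij}=a_{ji}\ge0$ define a connected graph.
\end{assumption}

\begin{assumption}\label{AR}
The references $u_{ri}$ are real analytic and nonconstant, and they have a common period $T$.
No $v_{ri}$ vanishes identically.
Some nonzero polynomial in $(v,\omega)$ vanishes along all of them.
\end{assumption}

Both assumptions are in force from now on.
Let $Q$ be such a polynomial of least degree, let $D=\deg Q$, and let $\cC=\{Q=0\}\subset\mathbb C^2$.
By analyticity, each reference lies on one irreducible curve, which has a real equation.
So we can take $Q$ to be the product of the distinct equations, and every component of $\cC$ contains a reference.
Define the \emph{excitation level} $\lambda$ by
\[
\|f\|_r^2=\frac1{nT}\sum_{i=1}^n\int_0^T\|f(u_{ri}(t))\|^2dt,\qquad
\lambda=\min_{\|w\|=1}\|w^TS\|_r^2\le1 .
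\]
By (\ref{expsum}), a lattice network has
\begin{equation}\label{delta}
\lambda=e^{O(\alpha)}\delta^2,\qquad\delta=\min_{\|\mathbf c\|=1}\|f_{\mathbf c}\|_r .
\end{equation}

Call $W^*\in\R^{m\times2}$ \emph{admissible} if $\|W^*\|^2\le2\Gamma/(nK_y)$.
The \emph{learning time} $t_N$ is the infimum of the times after which
\[
\|\hat W_i-W^*\|\le\tfrac12\|W^*\|
\]
holds for all $i$ and all admissible $W^*$, when $H=W^{*T}S$ and $\gamma=0$.
The problem is to determine $\lambda$ and $t_N$ as $N\to\infty$.

\section{Main results}

\subsection{Upper bound for arbitrary centers}

Rotating the references and centers together does not change $\lambda$.
In this subsection and the next, we rotate and normalize so that
\[
Q=\omega^D+\sum_{l<D}q_l(v)\omega^l,\qquad\deg q_l\le D-l .
\]

\begin{theorem}\label{T1}
Let the references and any $m>D$ centers lie in a disc of radius $\ell$, and put $k=\lfloor(m-1)/D\rfloor$.
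There is a unit vector $w$ such that
\begin{equation}\label{upper}
|w^TS(u_{ri}(t))|\le\sqrt m\left(\frac{2e\ell^2}{\sigma^2k}\right)^{k}\qquad\text{for all }i,t.
\end{equation}
In particular, $\lambda\le m^{-(2(1-s)+o(1))m/D}$ if $\ell$ is fixed and $\sigma=m^{-s/2+o(1)}$.
\end{theorem}

\begin{proof}
Translate the disc to the origin.
In each neuron, replace the factor $e^{2u\cdot\mu/\sigma^2}$ by its Taylor polynomial of degree $k-1$.
Modulo $Q$, these polynomials lie in the span of the $Dk<m$ monomials $v^j\omega^l$ with $j<k$ and $l<D$.
Hence a combination of the truncated neurons with $\|w\|=1$ vanishes along the references.
The Taylor remainder of $e^x$ is at most $e^{|x|}|x|^k/k!$.
Since $2|u\cdot\mu|\le\|u\|^2+\|\mu\|^2\le2\ell^2$, truncation changes each neuron by at most $(2\ell^2/\sigma^2)^k/k!$.
Now use $k!\ge(k/e)^k$.
\end{proof}

\begin{remark}
This obstruction does not depend on the update law.
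On the references, the dynamics $H=(w^TS,0)$ are cancelled by an input disturbance no larger than (\ref{upper}).
A scheme that keeps the vehicles on their references when $H=0$ then receives the same data in both cases, although the ideal weights differ by a unit vector.
\end{remark}

\subsection{Exact excitation level on almost every lattice}

To bound $\lambda$ below, we first construct a large determinant.
A determinant controls only the product of the singular values.
On a lattice, however, one weakly excited vector has many weakly excited shifts, and together they would make the determinant too small.

We begin by passing from the references to the complex curve.
The polynomial inequality in the next proof is a form of the Bernstein--Walsh inequality on algebraic sets \cite{Sa}.

\begin{lemma}\label{cont}
Fix $R>0$ and an integer $a\ge1$. If $\|\mathbf c\|=1$ and $\mathbf c$ is supported on $\|z\|=O(N)$, then
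\[
\sup_{u\in\cC,\ \|u\|\le R}|f_{\mathbf c}(u)|\le e^{O(N^2)}\bigl(\|f_{\mathbf c}\|_r+\rho^{-aN^2}\bigr).
\]
\end{lemma}

\begin{proof}
Enlarge $R$ so that the references, and the zeros of the discriminant of $Q$ in $\omega$, lie in $|v|<R$.
For a polynomial $P$ of degree at most $p$, let $M(R)$ be the maximum of $|P|$ on $\cC\cap\{|v|\le R\}$, and let $M_0$ be its maximum on the references.

The maximum of $\log|P|$ over the $D$ points above $v$ is subharmonic for $|v|>R$, and it is at most $p\log|v|+O(1)$.
Hence $M(2R)\le2^pM(R)$.
The normalization of each component is connected over $|v|<2R$ and contains a reference arc.
The two-constants theorem therefore gives $M(R)\le M_0^\vartheta M(2R)^{1-\vartheta}$, with $\vartheta\in(0,1)$ independent of $P$.
The references extend to a complex strip, so Cauchy's estimate gives $|\frac d{dt}P(u_{ri})|\le CM(2R)$.
It follows that $M_0^3\le CM(2R)\|P\|_r^2$.
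Together these inequalities give
\[
M(R)\le C^{p+1}\|P\|_r .
\]
Apply this to the Taylor polynomial of $f_{\mathbf c}$ of degree $p-1$, where $p=aN^2$.
On bounded sets the remainder is at most $CNe^{C\alpha}(C\alpha)^p/p!\le e^{O(N^2)}\rho^{-aN^2}$.
\end{proof}

Next, fix a nonempty finite union $\Pi$ of closed axis-parallel squares with rational vertices, and put $\Lambda_N=\Z^2\cap N\Pi$.

\begin{lemma}\label{minor}
For large $N$ there are an integer $k$, a set $J_N\subset\Lambda_N$ with $|J_N|=Dk=|\Lambda_N|-O(N)$, and a matrix $A_N^0$ of bounded norm, such that the points $\xi(z)=A^0_Nz/N$ satisfy
\[
\left|\det\bigl(\xi_1(z)^j\xi_2(z)^l\bigr)_{0\le j<k,\ 0\le l<D;\ z\in J_N}\right|\ge e^{-O(N^4)}.
\]
\end{lemma}

\begin{proof}
Choose a fixed integer $b$ with $|z_1|<bN/2$ on $\Lambda_N$.
Put $x(z)=z_1+bNz_2$ and $y(z)=z_2$, so that $x$ is injective on $\Lambda_N$.
Suppose that a nonzero polynomial, of degree less than $k$ in $x$ and less than $D$ in $y$, vanishes at all points $(x(z),y(z))$.
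Write it as $\sum_{j=1}^dP_j(x)\pi_j(y)$, where $d\le D$, the $P_j$ have distinct degrees below $k$, and the $\pi_j$ are nonzero of degree below $D$.
Consider the Casoratian
\[
K(x)=\det\bigl(P_j(x+h)\bigr)_{0\le h<d,\ 1\le j\le d}.
\]
Its degree is less than $Dk$.
It is nonzero: after shifts are replaced by finite differences, its leading coefficient is a nonzero multiple of the Vandermonde determinant of the degrees.

If $z,z+(1,0),\dots,z+(d-1,0)$ belong to $\Lambda_N$ and $\pi_1(z_2)\ne0$, then $(\pi_j(z_2))_j$ is a nonzero null vector of this matrix at $x(z)$.
These conditions exclude at most $C_1N$ points $z$, with $C_1$ depending only on $\Pi$ and $D$.
So $K$ has at least $|\Lambda_N|-C_1N$ zeros.
For $k=\lfloor(|\Lambda_N|-C_1N)/D\rfloor$ this is impossible.

With this $k$, the integer matrix with entries $\binom{x(z)}jy(z)^l$ has rank $Dk$.
Choose $J_N$ to give a nonzero maximal minor, which has modulus at least $1$.
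The corresponding minor with entries $x^jy^l$ has modulus at least $(\prod_{j<k}j!)^D$.
Take $A_N^0=\mtx{1/N&b\\0&1}$, so that $\xi=(x/N^2,y/N)$.
Since $j!/N^{2j}\ge e^{-N^2}$, the required determinant has modulus at least $(e^{-N^2}N^{-D})^{Dk}$.
\end{proof}

Reduce the power series of $e^{\xi\cdot u}$ in $\omega$ modulo $Q$. This gives
\begin{equation}\label{div}
e^{\xi\cdot u}=\sum_{l<D}F_l(v;\xi)\,\omega^l\qquad\text{on }\cC .
\end{equation}
For $R\ge1$ and $|v|\le R$, multiplication by $\omega$ modulo $Q$ has norm at most $CR$ in the basis $(\omega/R)^l$.
Hence $F_l$ is entire, and
\begin{equation}\label{Fl}
|F_l(v;\xi)|\le R^{-l}e^{CR\|\xi\|},\qquad
F_l(v;\xi)=e^{\xi_1v}\bigl(\xi_2^l/l!+O(\xi_2^D)\bigr)\quad(\xi_2\to0).
\end{equation}
With $k$ and $J_N$ from Lemma~\ref{minor}, define for complex $A$ and $\zeta$
\[
G_N(A,\zeta)=\bigl(\zeta^{-j-l}\,\partial_v^jF_l(0;\zeta Az/N)\bigr)_{j<k,\ l<D;\ z\in J_N},\qquad\Delta_N=\det G_N .
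\]
Let $A$ be bounded and $0<|\zeta|\le N^2$.
Cauchy's estimate with $R=N^2/|\zeta|$ bounds each entry by $j!N^{-2(j+l)}e^{CN^2}$.
Thus $G_N$ extends to an entire function, and in this range
\begin{equation}\label{Gbound}
\|G_N(A,\zeta)\|\le e^{O(N^2)},\qquad|\Delta_N(A,\zeta)|\le e^{O(N^4)}.
\end{equation}

To obtain summable exceptional sets, we use these matrices only along the sequence $N_\nu=\lceil e^{\sqrt\nu}\rceil$.
Given $N$, let $N'=N_\nu$ be the first term with $N'\ge N$.
Put $\alpha'=(N')^{2s}$ and $h_N=(N'/N)^{1-2s}$. Then
\begin{equation}\label{match}
N'/N\to1,\qquad h_N\to1,\qquad\alpha'h_N/N'=\alpha/N .
\end{equation}

\begin{lemma}\label{det}
For almost every real $A$ and all large $N$,
\[
|\Delta_{N'}(h_NA,\alpha')|\ge\exp\bigl(-O(N^4\log\log N)\bigr).
\]
\end{lemma}

\begin{proof}
Multiply the second row of $A^0_{N'}$ by a complex number $\epsilon$.
By (\ref{Fl}), row $(j,l)$ of $G_{N'}$ at this matrix equals $\epsilon^l(\xi_1^j\xi_2^l/l!+O(\epsilon))$ as $\epsilon\to0$ with $N'$ fixed.
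Divide out the powers $\epsilon^l$, and apply Lemma~\ref{minor} and the maximum principle.
For some $|\epsilon|=1$, this gives a bounded complex matrix at which $|\Delta_{N'}(\cdot,\alpha')|\ge e^{-O(N^4)}$.

Fix a real shell $1/R\le\|A\|\le R$.
By (\ref{Gbound}) and Lemma~\ref{cartan}(b),
\[
|\Delta_{N_\nu}(A,\alpha')|\ge\exp(-CN_\nu^4\log\nu)
\]
on the shell, outside a set of measure $\nu^{-2}$.
Call the matrices that satisfy this inequality $\nu$-good.

For a $\nu$-good $A$, apply Lemma~\ref{cartan}(a) to $\zeta\mapsto\Delta_{N'}(A,(1+\zeta)\alpha')$, with radius $(N')^2/\alpha'-1$ and exceptional length $N^{-2}$.
Since $s<1$, the ratio of logarithms in that lemma is bounded.
Also, $G_{N'}(hA,\alpha')=\operatorname{diag}(h^{j+l})\,G_{N'}(A,h\alpha')$.
Therefore
\begin{equation}\label{ray}
|\Delta_{N'}(hA,\alpha')|\ge\exp(-C'N^4\log\nu)
\end{equation}
for all $h\in[1/2,2]$ outside a set of length $N^{-2}$.

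Cover each ray of the shell by boundedly many segments whose endpoints have ratio at most $3/2$.
If a segment contains a $\nu$-good point $A_*$, then $h_N$ times the segment lies in $[1/2,2]A_*$ for large $N$.
Integrating in polar coordinates, the $\nu$-good matrices that violate (\ref{ray}) with $h=h_N$ have measure $O(N^{-2})$.
Both $\sum\nu^{-2}$ and $\sum N^{-2}$ converge, and $\log\nu=O(\log\log N)$.
The Borel--Cantelli lemma, applied on countably many shells, completes the proof.
\end{proof}

\begin{theorem}\label{T2}
Fix the references, $\sigma_0$ and $s\in[0,1)$.
For Lebesgue almost every $B$, and for every region $\Omega$ as in Section~2.2, the lattice networks satisfy
\[
\lambda=m^{-(2(1-s)+o(1))\,m/D}\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{T1} gives the upper bound.
There are countably many sets $\Pi$, so almost every $A=2B/\sigma_0^2$ satisfies Lemma~\ref{det} for all of them.
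Fix such an $A$, a region $\Omega$, and $\eta>0$.
Choose $\Pi$ containing a neighborhood of $B^{-1}\Omega$, with $|\Pi|\le(1+\eta)|B^{-1}\Omega|$.
The integer $k$ belonging to $\Lambda_{N'}$ then satisfies
\begin{equation}\label{kbound}
k\le(1+\eta+o(1))\,m/D .
\end{equation}

Let $\mathbf c$ attain the minimum $\delta$ in (\ref{delta}).
For a small fixed $\eta'>0$, all shifts of $\mathbf c$ by integer vectors in $[0,\eta'N]^2$ are supported in $\Lambda_{N'}$.
A linear combination of these shifts is a convolution $\mathbf b*\mathbf c$, and $f_{\mathbf b*\mathbf c}=f_{\mathbf b}f_{\mathbf c}$.
On the references $|f_{\mathbf b}|\le e^{O(N^2)}\|\mathbf b\|$, while (\ref{mahler}) gives $\|\mathbf b*\mathbf c\|\ge e^{-O(N)}\|\mathbf b\|$.
Requiring support in $J_{N'}$ imposes only $O(N)$ linear conditions.
We obtain a space of dimension $d=\lceil(\eta'N)^2/2\rceil$ of vectors $\mathbf c'$ supported in $J_{N'}$, on which
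\[
\|f_{\mathbf c'}\|_r\le e^{O(N^2)}\delta\,\|\mathbf c'\| .
\]

Fix an integer $a$ with $aN^2\ge2k$ for all large $N$, and put $\delta_1=\delta+\rho^{-aN^2}$.
Let $\mathbf c'$ be a unit vector of this space.
By (\ref{div}),
\[
f_{\mathbf c'}=\sum_{l<D}\Psi_l(v)\omega^l\ \text{ on }\cC,\qquad\Psi_l(v)=\sum_zc'_zF_l(v;\alpha Az/N).
\]
Above a fixed large circle $|v|=R$, the $D$ roots $\omega$ of $Q$ are distinct.
Inverting their Vandermonde matrix and using Lemma~\ref{cont} gives $|\Psi_l|\le e^{O(N^2)}\delta_1$ on that circle.

Put $G=G_{N'}(h_NA,\alpha')$.
By (\ref{match}), the entries of $G\mathbf c'$ are $(\alpha')^{-j-l}\Psi_l^{(j)}(0)$.
Since $j!/(\alpha')^{j}\le(C\rho)^k$ for $j<k$, Cauchy's estimate gives
\[
\|G\mathbf c'\|\le e^{O(N^2)}\rho^k\delta_1 .
\]
So $d$ singular values of $G$ obey this bound, and the others are at most $e^{O(N^2)}$ by (\ref{Gbound}).
Lemma~\ref{det} now gives
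\[
\exp\bigl(-O(N^4\log\log N)\bigr)\le|\det G|\le e^{O(N^4)}(\rho^k\delta_1)^d .
\]
Taking the $d$-th root yields $\delta_1\ge\rho^{-k}\exp(-O(N^2\log\log N))=\rho^{-(1+o(1))k}$.
The term $\rho^{-aN^2}\le\rho^{-2k}$ is negligible, so the same lower bound holds for $\delta$.
Use (\ref{delta}) and (\ref{kbound}), and let $\eta\to0$.
\end{proof}

\begin{remark}
For a fixed width, the local neurons are those whose centers lie within a fixed distance of the references.
This neighborhood is an allowed region $\Omega$.
Thus Theorem~\ref{T2} also determines the level of the \emph{partial} PE condition along the union of the references, with $m$ the number of local neurons.
\end{remark}

\subsection{Excitation level on every lattice}

Some lattices must be excluded from Theorem~\ref{T2}.
If one vehicle turns at a constant rate and $B=I$, two neurons whose centers have the same $v$-coordinate are proportional along its reference, and $\lambda=0$.
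For a fixed width, only straight components can change the order of the exponent.

Let $\kappa\ge1$ be the area of a smallest axis-parallel square containing $B^{-1}\Omega$, divided by $|B^{-1}\Omega|$.
A square grid filling a square has $\kappa=1$.

\begin{theorem}\label{T3}
Let $s=0$, and suppose that no component of $\cC$ is a line.
For every invertible $B$, every region $\Omega$ as in Section~2.2, and all large $N$,
\[
\lambda\ge m^{-42\kappa m/D}.
\]
\end{theorem}

\begin{proof}
Use the coordinates $U=A^Tu$, and keep the names $Q$ and $\cC$ for the transformed polynomial and curve.
The indices lie in an $L\times L$ block with $L^2=(\kappa+o(1))m$.
After multiplication by an exponential that is bounded above and below on bounded sets, the minimizer in (\ref{delta}) becomes
\[
f(U)=\sum_{j,k=0}^{L-1}c_{jk}\exp\frac{(j-\frac{L-1}2)U_1+(k-\frac{L-1}2)U_2}N,\qquad\|\mathbf c\|=1 .
\]
It suffices to derive a contradiction, for large $N$, from
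\begin{equation}\label{contra}
\log\delta\le-20.5\,(L^2/D)\log N^2 .
\end{equation}

\emph{Smallness far along the curve.}
The places of $\cC$ at infinity meet the line at infinity with total multiplicity $D$.
After exchanging the coordinates if necessary, those with $\lim|U_2/U_1|\le1$ carry at least half of it.
At these places the multiplicity is the pole order of $U_1$.
They therefore give at least $D/2$ branches $U_2=\varphi_b(U_1)$ over $|U_1|\ge r_0$, for a fixed large $r_0$.
These branches are permuted by analytic continuation and satisfy $|\varphi_b|\le(1+o(1))|U_1|$.

By subharmonicity, $\Phi(r)=\max_b\max_{|U_1|=r}\log|f(U_1,\varphi_b(U_1))|$ is convex in $\log r$.
Put $r_1=2\pi N\lceil L/D\rceil+1$.
Lemma~\ref{cont} with large $a$ and (\ref{contra}) give the first bound below, and the definition of $f$ gives the second:
\[
\Phi(r_0)\le-(20.5+o(1))\frac{L^2}D\log N^2,\qquad\Phi(er_1)\le(2\pi e+o(1))\frac{L^2}D .
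\]
Since $\log(er_1/r_0)=(1+o(1))\log N^2$, convexity yields
\begin{equation}\label{far}
\Phi(r)\le(2\pi e-20.5+o(1))\,L^2/D\qquad(r_0\le r\le r_1).
\end{equation}

\emph{Separated nodes.}
For $x\in[0,1]$, consider the numbers
\[
y=\varphi_b(x+2\pi\ii Nl)/N,\qquad1\le|l|\le\lceil L/D\rceil .
\]
There are at least $L$ pairs $(b,l)$, and $|y|\le(2\pi+o(1))L/D$.
We claim that these numbers are $N^{-C}$-separated modulo $2\pi\ii$ for a set of $x$ of length at least $1/2$.
We have to bound below the modulus of
\begin{equation}\label{diff}
\varphi_b(U_1)+p_2-\varphi_{b'}(U_1+p_1),\qquad U_1=x+2\pi\ii Nl,\quad p=2\pi\ii N(l'-l,j),
\end{equation}
where only integers $j=O(N)$ matter.
If $p=0$, then $b\ne b'$, and the distinct Puiseux expansions give a bound $N^{-C}$.

If $p\ne0$, consider the resultant $\mathcal R(U_1;p)$ of $Q(U)$ and $Q(U+p)$ with respect to $U_2$.
It vanishes identically in $U_1$ only if translation by $p$ maps some component of $\cC$ onto a component.
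Each ordered pair of components allows at most one such $p$, because an irreducible curve invariant under a nonzero translation is a line.
Thus the coefficients of $\mathcal R$, which are polynomials in $p$, have finitely many common zeros.
By the Nullstellensatz, their ideal contains a nonzero polynomial in $p_1$ alone and one in $p_2$ alone.
As $2\pi N\le\|p\|\le CN^2$, one of these two has modulus at least $c$.
So some coefficient of $\mathcal R(\cdot\,;p)$ has modulus at least $N^{-C}$.

The degree of $\mathcal R$ is bounded.
After increasing $C$, it follows that $|\mathcal R(x+2\pi\ii Nl;p)|\ge N^{-C}$ on $[0,1]$ outside a set of length $N^{-4}$.
In the product formula for the resultant, (\ref{diff}) is one of boundedly many factors, each of modulus at most $N^C$.
Hence (\ref{diff}) is also bounded below by a power of $N^{-1}$.
There are $O(N^3)$ triples $(l,l',j)$, which proves the claim.

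\emph{Interpolation.}
For such an $x$, periodicity gives
\[
f(x+2\pi\ii Nl,Ny)=\pm\sum_kg_k(x)e^{(k-\frac{L-1}2)y},\qquad g_k(x)=\sum_jc_{jk}e^{(j-\frac{L-1}2)x/N}.
\]
Apply (\ref{lag}) at $L$ of the nodes.
Each product in (\ref{lag}) is at most $\exp((\pi+o(1))L^2/D)$.
Since $2\pi e+\pi<20.3$, (\ref{far}) gives $|g_k(x)|\le e^{-cN^2}$ for all $k$.
Finally, choose $L$ such values of $x$ at mutual distance at least $1/(4L)$, and apply (\ref{lag}) to each $g_k$.
This gives $1=\|\mathbf c\|\le e^{-cN^2+O(N\log N)}$, a contradiction.
\end{proof}

\subsection{Learning time of the closed loop}

We return to the physical coordinates. As in \cite{Dong}, put
\[
V_i=\frac{\tilde x_i^2+\tilde y_i^2}2+\frac{1-\cos\tilde\theta_i}{K_y}+\frac{\tilde u_i^T\bar M\tilde u_i}2,\qquad
d_i=K_x\tilde x_i^2+\frac{K_\theta}{K_y}\sin^2\tilde\theta_i+K_u\|\tilde u_i\|^2 .
\]
Then $\dot V_i=-d_i+\tilde u_i^T(H(u_i)-\hat W_i^TS(u_i))$.
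As is usual in PE analysis, we work on windows $I=[t_0,t_0+2T]$.
The function $\chi(t)=\sin^2(\pi(t-t_0)/2T)$ vanishes at the ends of $I$, and $\int_I\chi g=\int_0^Tg$ for every $T$-periodic $g$.

\begin{lemma}\label{window}
If $V_i\le1/K_y$ on $[0,t_0+2T]$, then
\[
\int_I\bigl(V_i+\|u_i-u_{ri}\|^2\bigr)\le C\int_Id_i .
\]
\end{lemma}

\begin{proof}
The hypothesis bounds $u_i$ and gives $|\tilde\theta_i|\le\pi/2$.
By the equation for $\tilde y_i$, its oscillation on $I$ is at most $C(\int_Id_i)^{1/2}$.
Multiply the equation for $\tilde\theta_i$ by $\chi v_{ri}$ and integrate by parts.
This gives the same bound for $|\int_I\chi v_{ri}^2\tilde y_i|$.
Since $\int_0^Tv_{ri}^2>0$, we obtain $\sup_I\tilde y_i^2\le C\int_Id_i$.
The other terms of $V_i$ and of (\ref{ut}) are controlled directly by $d_i$.
\end{proof}

\begin{theorem}\label{T4}
Consider (\ref{loop}) with lattice networks satisfying $\lambda\ge e^{-N^3}$ for large $N$, as those of Theorems~\ref{T2} and~\ref{T3} do.
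For large $N$,
\[
c/\lambda\le t_N\le N^C/\lambda .
\]
In particular, $t_N=m^{(2(1-s)+o(1))m/D}$ for almost every $B$.
Moreover, if $\gamma\ge C\lambda$, there is an admissible $W^*\ne0$ such that $H=W^{*T}S$ gives $\|\hat W_i(t)-W^*\|\ge\frac34\|W^*\|$ for all $i$ and $t$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $\gamma=0$, $\tilde W_i=W^*-\hat W_i$, and $V=\sum_i(V_i+\|\tilde W_i\|^2/2\Gamma)$. Then
\[
\dot V=-\sum_id_i-\frac\beta{2\Gamma}\sum_{i,j}a_{ij}\|\tilde W_i-\tilde W_j\|^2 .
\]
Admissibility gives $V\le V(0)\le1/K_y$, so Lemma~\ref{window} applies on every window.
Put $\cD=V(t_0)-V(t_0+2T)$.
By Assumption~\ref{AG}, $\int_I\|\tilde W_i-\tilde W_j\|^2\le C\cD$ for all $i,j$.
The update law gives $\int_I\|\dot{\tilde W}_i\|\le C\sqrt{m\cD}$.
Hence on $I$ every $\tilde W_i$ stays within $C\sqrt{m\cD}$ of $\bar W=\tilde W_1(t_0)$.

Let $g_i(t)=\bar W^TS(u_{ri}(t))$.
Both $S$ and its Lipschitz constant are bounded by $N^C$.
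So (\ref{loop}) and Lemma~\ref{window} give
\[
\int_I\|\bar M\dot{\tilde u}_i-g_i\|^2\le N^C\cD .
\]
Test against $\chi(t)e^{-2\pi\ii lt/T}$ and integrate by parts.
The $l$-th Fourier coefficient of $g_i$ then has norm at most $N^C(1+|l|)\sqrt\cD$.
It also has norm at most $e^{O(N^2)-c|l|}\|\bar W\|$, because the references extend to a fixed complex strip.
Splitting Parseval's identity at $|l|=N^4$, we get
\[
\lambda\|\bar W\|^2\le\|\bar W^TS\|_r^2\le N^C\cD+\tfrac12\lambda\|\bar W\|^2 .
\]
With Lemma~\ref{window}, this gives $V(t_0+2T)\le\frac1{2T}\int_IV\le N^C\cD/\lambda$.
Thus $V$ shrinks by at least the factor $1+\lambda N^{-C}$ on every window, and
\begin{equation}\label{decay}
\|\tilde W_i(t)\|\le Ce^{-\lambda N^{-C}t}\|W^*\| .
\end{equation}

\emph{Lower bound.}
Let $w$ attain $\lambda$, and take $W^*=\varepsilon\mtx{w&0}$, so that $\|H\|_r^2=\varepsilon^2\lambda$.
For a small constant $\varepsilon_0$, take $\varepsilon=N^{-C}$ so that $\varepsilon$, $\sup\|H\|$ and the Lipschitz constant of $H$ are at most $\varepsilon_0$.
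For any $\gamma\ge0$, we now measure the weights from zero:
\[
\hat V=\sum_i\Bigl(V_i+\frac{\|\hat W_i\|^2}{2\Gamma}\Bigr),\qquad
\hat d=\sum_i\Bigl(d_i+\frac\gamma\Gamma\|\hat W_i\|^2\Bigr).
\]
Then $\hat V(0)=0$ and
\[
\dot{\hat V}\le-\hat d+\sum_i\tilde u_i^TH(u_i)\le C\varepsilon_0^2 .
\]
Suppose that $\hat V\le1/K_y$ up to the end of $I$, and put $\hat\cD=\int_I\hat d$.
We have $\|H(u_i)\|\le\|H(u_{ri})\|+\varepsilon_0\|u_i-u_{ri}\|$.
For small $\varepsilon_0$, Lemma~\ref{window} and Young's inequality give
\[
\int_I\sum_i\|\tilde u_i\|\,\|H(u_i)\|\le\hat\cD/2+b,\qquad b=C\varepsilon^2\lambda .
\]
So $\hat V$ increases by at most $\hat\cD/2+b$ on any subinterval of $I$, and
\begin{equation}\label{step}
0\le\hat V(t_0+2T)\le\hat V(t_0)-\hat\cD/2+b .
\end{equation}
In particular, $\max_I\hat V\le2\hat V(t_0)+2b$.

If $\gamma>0$, Lemma~\ref{window} also gives $\int_I\hat V\le C(1+1/\gamma)\hat\cD$, and hence
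\[
\hat V(t_0+2T)\le C(1+1/\gamma)\hat\cD+b .
\]
When $\hat\cD<2b$, the right side is at most $C(1+1/\gamma)b$.
When $\hat\cD\ge2b$, (\ref{step}) gives $\hat V(t_0+2T)\le\hat V(t_0)$.
Induction over consecutive windows therefore yields, with $1/0=\infty$,
\begin{equation}\label{slow}
\hat V(t)\le C\varepsilon^2\lambda\min\{1+t,\,1+1/\gamma\}
\end{equation}
as long as $\lambda\min\{1+t,1+1/\gamma\}\le1$.
Indeed, in this range each window starts with $\hat V\le C\varepsilon_0^2$, and $\dot{\hat V}\le C\varepsilon_0^2$ keeps $\hat V\le1/K_y$ throughout it.

By Theorem~\ref{T1}, $\lambda\to0$.
So (\ref{slow}) gives $\|\hat W_i(t)\|\le\varepsilon/4$ for $t\le c/\lambda$, and for all $t$ if $\gamma\ge C\lambda$.
\end{proof}

\begin{remark}
The same exponent governs the learned function on any nonempty bounded open set $\mathcal O$, such as a neighborhood of the references.
Applying (\ref{lag}) in each coordinate of $A^Tu$, on a grid of spacing $c/N$, gives
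\[
e^{-O(N^2)}\|W\|\le\sup_{\mathcal O}\|W^TS\|\le\sqrt m\,\|W\| .
\]
By (\ref{decay}) and (\ref{slow}), the worst-case time to halve $\sup_{\mathcal O}\|H-\hat W_i^TS\|$ is therefore $\lambda^{-1+o(1)}$.
No such claim is made for the error on the references themselves.
\end{remark}

\section{Example Studies}

The width is fixed in this section, and $N\to\infty$ with $n$ fixed.

\emph{Elliptical tasks.}
The path $(a\cos t,b\sin t)$ with $a,b>0$ and $a\ne b$ has $v^2=a^2\sin^2t+b^2\cos^2t$ and $v^2\omega=ab$.
This cubic is irreducible.
Hence $n$ ellipses of distinct areas give $D=3n$, and
\[
t_N=m^{(2+o(1))m/(3n)}
\]
on almost every lattice.
On a square grid filling a square,
\[
m^{(2+o(1))m/(3n)}\le t_N\le m^{(14+o(1))m/n}.
\]

\emph{The four vehicles of \cite{Dong}.}
Their values of $v^2\omega$ are $2,2,6,6$, so $D=6$.
Two of the vehicles add nothing to the degree.
Enlarging their ellipses by arbitrarily small fixed amounts gives $D=12$.
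On almost every lattice, this replaces $t_N$ by $t_N^{1/2+o(1)}$.
With $\sigma=0.7$ and centers in $[0,4]^2$, we can take $\ell^2=8$ in (\ref{upper}).
The bound says nothing about the $5\times5$ grid simulated in \cite{Dong}.
For a $40\times40$ grid it has $k=266$ and gives $\lambda<10^{-250}$.

\emph{Sinusoidal velocities on a square lattice.}
Let $u_{ri}(t)=p_i+P_i(\cos t,\sin t)^T$.
For almost every choice of the vectors $p_i$ and matrices $P_i$, these are $n$ distinct nondegenerate conics, so $D=2n$.
The number $\delta$ for the data $(u_{ri},B,B\Omega)$ equals that for $(B^Tu_{ri},I,\Omega)$, and $B^T$ acts on the parameters by a linear isomorphism.
By Theorem~\ref{T2} and Fubini's theorem, the exact law holds for $B=I$, any fixed $\Omega$, and almost every choice of the parameters.
Thus
\[
t_N=m^{(1+o(1))m/n}.
\]

\section{Conclusion}

For periodic, analytic, algebraic velocity references, the excitation level and the worst-case learning time of the idealized CDL loop have been determined to leading order in the exponent, on almost every lattice.
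The references enter only through the total degree $D$.
No other placement of the centers in a bounded region improves the exponent of the level, and no fixed gains or connected graph improve that of the time.
For prescribed references without straight components on a prescribed square grid of fixed width, the exponent has been determined only within a factor of $21$.
Whether the constant $2$ is exact in that case remains open.

\end{document}
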